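# Efficient Adaptive Maximization of Pointwise Submodular Functions With Little or No Extra Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic polynomial-time policies for worst-case adaptive maximization with a budget. We use the model of Cuong and Xu: the utility is pointwise monotone submodular with minimal dependency, and every assignment of states to items is possible. Suppose costs are modular, each item has $q\ge2$ states, and a policy may exceed the budget by a fraction $\varepsilon\in[0,1]$. Unless P = NP, the best approximation factor is then $s=(\varepsilon+1/q)^{-1/2}$ up to an additive constant. Factor $s-1$ is NP-hard to achieve even for coverage utilities, factor $s-1/2$ requires exponentially many value queries for fixed $q$, and a new policy achieves factor $s+3$. In particular, with the exact budget the best factor is $\sqrt q\pm O(1)$, so the known guarantee for the better of two greedy policies cannot be made efficient. The new policy extends to submodular costs when the utility is pointwise cost-sensitively submodular.

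## 1 Introduction

Suppose a budget can pay for one expensive sensor or for many cheap ones, and the region a sensor covers is revealed only after it is installed. The cheap sensors may together cover a large area, or they may all cover the same few spots. After installing several of them, we can no longer afford the expensive one. A policy with a worst-case guarantee must therefore commit before it has seen which option is better.

Cuong and Xu [1] analyzed such problems for pointwise submodular utilities. They showed that the better of two greedy policies obtains a $\frac12(1-1/e)$ fraction of the optimal worst-case utility, and Yuan and Tang [2] extended this guarantee to a wider class of utilities. However, comparing the two policies directly means examining exponentially many realizations. For this reason, the efficient algorithm of [1] runs both policies and competes only with an optimum that has half the budget. This leaves open whether any efficient policy is near-optimal with the exact budget, and how much extra budget is needed otherwise.

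We answer both questions for deterministic policies and modular costs. Let $q$ be the number of states, and let the policy spend $1+\varepsilon$ times the budget of the optimum, with $0\le\varepsilon\le1$. Unless P = NP, the best efficiently achievable factor lies between $s-1$ and $s+3$, where

$$s\triangleq\frac1{\sqrt{\varepsilon+1/q}}.$$

Thus, some extra budget is necessary for a factor independent of $q$, and the factor it buys is essentially $1/\sqrt\varepsilon$. For bounded $q$, no extra budget is needed. With binary states, for example, our policy obtains a quarter of the optimum within the exact budget.

For non-modular costs, we assume pointwise cost-sensitive submodularity, as in [1]. The upper bound $s+3$ remains valid for submodular costs. If the cost only satisfies the triangle inequality, we obtain $1/\sqrt\varepsilon+2$ for $\varepsilon>0$, which is tight up to an additive constant when $q$ is unrestricted.

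## 2 Worst-case Adaptive Optimization with Extra Budget

Let $\mathcal X$ be a set of $n$ items and $\mathcal Y=\{1,\dots,q\}$ a set of $q\ge2$ states. A *realization* is any function $h\in\mathcal Y^{\mathcal X}$. A *partial realization* $D$ assigns states to a subset $X_D\subseteq\mathcal X$. We regard $D$ as a set of pairs and write $D+(x,y)$ for its extension by one pair.

A deterministic policy $\pi$ selects items one at a time and sees the state of each selected item. Let $x_h^\pi$ be the set it selects under $h$. We are given a utility $f(S,h)\ge0$ with $f(\emptyset,h)=0$, a cost $c(S)$ that is zero for $S=\emptyset$ and positive otherwise, and a budget $K>0$. Define

$$f_{\rm worst}(\pi)\triangleq\min_h f(x_h^\pi,h),\qquad c(\pi)\triangleq\max_h c(x_h^\pi),\qquad \mathrm{OPT}\triangleq\max_{c(\pi)\le K}f_{\rm worst}(\pi).$$

All our costs are monotone, so we discard the items with $c(\{x\})>K$.

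**Definition 1** (Approximation with Extra Budget). *For $\varepsilon\in[0,1]$ and $R\ge1$, a policy $\pi$ is an $(\varepsilon,R)$-approximation if $c(\pi)\le(1+\varepsilon)K$ and $f_{\rm worst}(\pi)\ge \mathrm{OPT}/R$.*

An algorithm may evaluate $f$ and $c$ on hypothetical inputs. These *value queries* use no budget. We call an algorithm *efficient* if it is deterministic and runs in time polynomial in $n$, $q$ and the bit length of the numerical data, which we take to be rational. In these terms, the combined policy of [1] is an efficient $(1,\frac{2e}{e-1})$-approximation.

## 3 Modular Cost Setting

In this section, $c(S)=\sum_{x\in S}c(\{x\})$. We state the assumptions, the lower bounds, and a policy that matches them. All proofs are in the supplementary material.

### 3.1 Assumptions on the Utility Function

We make the three assumptions of [1]. For each $h$, the set function $f(\cdot,h)$ is monotone (*pointwise monotonicity*) and submodular (*pointwise submodularity*). In addition, $f(S,h)$ is determined by the restriction of $h$ to $S$ (*minimal dependency*).

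We can therefore write $f(D)$ for a partial realization $D$, and we put $c(D)\triangleq c(X_D)$. For $x\notin X_D$, let

$$\Delta c(x\mid D)\triangleq c(X_D\cup\{x\})-c(D),\qquad r(x,y\mid D)\triangleq\frac{f(D+(x,y))-f(D)}{\Delta c(x\mid D)}.$$

Every partial realization extends to a full one, so the assumptions give

$$r(x,y\mid D)\ge r(x,y\mid D')\ge0\qquad\text{for }D\subseteq D',\ x\notin X_{D'}.\tag{1}$$

The *density* of $x$ is $r(x\mid D)\triangleq\min_y r(x,y\mid D)$. Let $\rho(D)$ be the largest density of an item outside $X_D$, or $0$ if there is none. The best worst-case utility of a single item is $M\triangleq\max_x\min_y f(\{(x,y)\})$, and $x_{\max}$ denotes an item attaining it.

The *cost-average greedy policy* $\pi_1$ of [1] repeatedly examines an unexamined item of largest current density. It selects this item if its budget allows and rejects it permanently otherwise.

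### 3.2 Lower Bounds and a Matching Policy

#### 3.2.1 Two Lower Bounds

In a *coverage instance*, each pair $(x,y)$ comes with an explicitly listed finite set, and $f(D)$ is the size of the union of the sets of the pairs in $D$. Such utilities satisfy the assumptions of Section 3.1.

**Theorem 1.** *Fix $q\ge3$, a rational $\varepsilon\in[0,1]$, and $R\ge1$ such that*

$$\Big(\varepsilon+\frac1{q-1}\Big)R^2+\varepsilon R<1.$$

*Unless P = NP, no efficient algorithm is an $(\varepsilon,R)$-approximation on all coverage instances with $q$ states and modular costs. The condition holds whenever $R\le s-1$.*

The second bound is unconditional and also applies to randomized algorithms.

**Theorem 2.** *Let $q\ge2$, $\varepsilon\in[0,1]$, $\eta\in(0,1]$ and $R\ge1$ satisfy*

$$\Big(\varepsilon+\frac{1+\eta}q\Big)R^2+\varepsilon R<1.$$

*Consider a randomized algorithm that accesses $f$ through at most $Q$ value queries and never spends more than $(1+\varepsilon)K$. Suppose it obtains utility at least $\mathrm{OPT}/R$ with probability at least $2/3$, for every realization of every modular-cost instance that has $N+1$ items and $q$ states and satisfies Section 3.1. Then $Q\ge\frac13e^{\eta^2N/(3q)}$. In particular, any $R\le s-\frac12$ requires $Q\ge\frac13e^{N/(48q^3)}$.*

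Take $\varepsilon=0$, $\eta=1$ and $q=\lfloor N/\ln^2N\rfloor$. The theorem then shows that, with the exact budget and unrestricted $q$, polynomially many queries force a factor $\Omega(\sqrt n/\log n)$.

These bounds concern the utility obtained in a run, not its expectation. A fair coin toss between the two greedy policies of [1] already gives a constant factor in expectation.

Both proofs use one item of cost $K$ and utility $W$, together with cheap items. The cheap items are worth either $N$ or about $(\varepsilon+1/q)N$, and the policy cannot tell which before it commits. It loses roughly $N/W$ in one case or $W/((\varepsilon+1/q)N)$ in the other. Balancing these two losses gives $s$.

#### 3.2.2 Searching for a Certificate

Every partial realization $D$, observed or not, satisfies $\mathrm{OPT}\le f(D)+K\rho(D)$ (Lemma C.1). If both terms are small compared with $M$, then $D$ certifies that selecting $x_{\max}$ is good enough. The procedure below looks for such a certificate. We will show that it finds one whenever continuing with $\pi_1$ could end badly.

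Fix a rational $t$ such that

$$1<t\le s+1\qquad\text{and}\qquad t(t-1)\ge s^2.\tag{2}$$

Since $s\ge\sqrt{2/3}$, any multiple of $1/4$ in $[s+\frac34,s+1]$ will do. Let $\lambda\triangleq2M/K$, and define the *surplus*

$$a(x,y\mid D)\triangleq\big(r(x,y\mid D)-\lambda/t\big)\,\Delta c(x\mid D).$$

> **Search$(B)$.** Let $\mu$ be the distribution concentrated on the partial realization $B$. For each $x\notin X_B$, in a fixed order:
>
> 1. Call $D$ in the support of $\mu$ *active* if $r(x\mid D)>\lambda$. If no $D$ is active, go to the next item.
> 2. Find an extreme point of the following system in the variables $p(D,y)\ge0$, where $D$ is active and $y\in\mathcal Y$:
> $$\sum_y p(D,y)=\mu(D)\ \text{ for each active }D,\qquad \sum_D p(D,y)\,a(x,y\mid D)\ \text{ is the same for all }y.\tag{3}$$
> 3. Replace each active $D$ by the extensions $D+(x,y)$, with masses $p(D,y)$.
>
> Return the support of $\mu$.

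Search uses only value queries, so it spends no budget. It simulates an adversary who spreads the surplus equally over the $q$ states. Any fixed realization, including an unknown worst one, then accounts for exactly a $1/q$ share of the expected surplus.

#### 3.2.3 A Combined Policy

Our policy spends the extra budget greedily and then makes a single decision.

> **Policy $\hat\pi$.** If $M=0$, stop. Otherwise:
>
> 1. Run $\pi_1$ with budget $(1+\varepsilon)K$. Pause just before it selects the first item $x$ that would bring its cost above $\varepsilon K$. Let $D_0$ be the observations so far. If there is no such item, stop when $\pi_1$ ends.
> 2. If $K\rho(D_0)\le tM$, add $x_{\max}$ to the selected set and stop.
> 3. Run Search$(D_0+(x,y))$ for each $y\in\mathcal Y$. If some returned $D$ has $f(D)\le tM$, add $x_{\max}$ to the selected set and stop.
> 4. Otherwise, resume $\pi_1$ and run it to the end.

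**Theorem 3.** *Let $c$ be modular, let $f$ satisfy Section 3.1, and let $\varepsilon\in[0,1]$. The policy $\hat\pi$ is efficient, makes $O(n^2q^3)$ value queries, and is an $(\varepsilon,t+2)$-approximation. In particular, its factor is at most $s+3$.*

For $q=2$ and $\varepsilon=0$, the choice $t=2$ satisfies (2) and gives factor $4$.

For large $\varepsilon$, the plain greedy policy has a better guarantee. The next proposition adapts the classical argument of [3].

**Proposition 4.** *In the setting of Theorem 3, $\pi_1$ with budget $(1+\varepsilon)K$ satisfies $f_{\rm worst}(\pi_1)\ge(1-e^{-\varepsilon})\mathrm{OPT}$. This holds whether or not items of cost above $K$ are discarded.*

The case $\varepsilon=1$ answers the question in [1, Section 3.2.3]: with the full budget, $\pi_1$ obtains a $1-1/e$ fraction of the half-budget optimum.

## 4 Non-Modular Cost Setting

**Assumptions:** As in [1], let $c$ be strictly monotone and satisfy the triangle inequality $c(A\cup B)\le c(A)+c(B)$. Let $f$ be pointwise monotone with minimal dependency. We replace pointwise submodularity by *pointwise cost-sensitive submodularity*, which is the first inequality in (1). The policies of Section 3 are unchanged.

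**Theorem 5.** *Under these assumptions:*

*(a) If $c$ is submodular, all conclusions of Theorem 3 hold.*

*(b) If $0<\varepsilon\le1$, the policy $\hat\pi$ with $t=1/\sqrt\varepsilon$ and with Step 3 omitted is an efficient $(\varepsilon,1/\sqrt\varepsilon+2)$-approximation. Here $c$ need not be submodular.*

Modular costs are a special case, so Theorems 1 and 2 show that part (a) is tight up to an additive constant. They also exclude every $R\le1/\sqrt\varepsilon-\frac12$ once $q$ is large enough, because such an $R$ satisfies $\varepsilon R^2+\varepsilon R<1$. Hence part (b) is tight up to an additive constant when $q$ is unrestricted.

## 5 Applications

The two applications in [1] behave differently under an exact budget. We assume modular costs in both.

**Budgeted Adaptive Coverage:** Theorems 1 and 3 apply directly. For sensors with $q\ge3$ states, the best efficient factor lies between $\sqrt{q-1}$ and $\sqrt q+3$ unless P = NP. Hardness holds even if all sensors but one have unit cost and cover a single point.

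**Budgeted Pool-based Active Learning:** The version space reduction utility is $f(D)=1-p_0[D]$, where $p_0[D]$ is the prior mass of the labelings consistent with $D$. Here a bad outcome for a policy has large prior mass and is therefore easy to find.

**Proposition 6.** *For the version space reduction utility, given by value queries, and modular costs, there is an efficient $(0,3)$-approximation for any number of labels.*

## 6 Related Work

The closest works are [1] and [2]. Both prove the constant $\frac12(1-1/e)$ for the better of two policies, and [1] points out the difficulty of deciding which one is better. Theorems 1 and 2 show that this difficulty belongs to the problem and affects all policies. Worst-case adaptive submodular problems go back to Guillory and Bilmes [4], and uniform costs were treated in [5]. Tang [6] studied $p$-system constraints. He also showed that greedy can fail for pointwise submodular utilities if only some realizations are possible. Like [1], we allow all realizations.

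In the non-adaptive setting, candidate solutions can be compared directly. Khuller et al. [3] used this to combine greedy with the best single item, and Baliga et al. [7] recently determined the exact ratio of that combination, about $0.42944$. Partial enumeration gives $1-1/e$ [8].

Several of our techniques come from submodular minimization and covering. Theorem 1 rests on the hardness of hypergraph vertex cover [9]. The hidden truncation in Theorem 2 is in the style of Svitkina and Fleischer [10]. Choosing among $q$ options with probabilities inversely proportional to their prices is the idea of Pitt's vertex cover algorithm, which Koufogiannakis and Young [11] generalized to submodular objectives. Keeping an explicit distribution small through extreme points is due to Buchbinder and Feldman [12]. Search applies these two ideas to the surplus, where the set of items that must receive a state depends on the states already chosen.

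## 7 Conclusion

For modular and submodular costs, under the respective assumptions on the utility, we determined the best efficient deterministic factor up to an additive constant. Extra budget and a small state space substitute for each other through the single quantity $\varepsilon+1/q$. The exact additive constant remains open. So does the dependence on $q$ for costs that satisfy only the triangle inequality.

## References

[1] N. V. Cuong and H. Xu. Adaptive maximization of pointwise submodular functions with budget constraint. *NIPS*, 2016.

[2] J. Yuan and S. Tang. Worst-case adaptive submodular cover. arXiv:2210.13694.

[3] S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. *Information Processing Letters*, 1999.

[4] A. Guillory and J. Bilmes. Interactive submodular set cover. *ICML*, 2010.

[5] N. V. Cuong, W. S. Lee, and N. Ye. Near-optimal adaptive pool-based active learning with general loss. *UAI*, 2014.

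[6] S. Tang. Robust adaptive submodular maximization. arXiv:2107.11333.

[7] K. Baliga, A. Xie, and A. Byju. Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$. arXiv:2611.13575.

[8] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 2004.

[9] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 2005. arXiv:cs/0304026.

[10] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 2011.

[11] C. Koufogiannakis and N. E. Young. Greedy $\Delta$-approximation algorithm for covering with arbitrary constraints and submodular cost. arXiv:0807.0644.

[12] N. Buchbinder and M. Feldman. Deterministic algorithms for submodular maximization problems. arXiv:1508.02157.

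# Supplementary Material

## A Proof of Theorem 1

Let $\tau(H)$ be the minimum size of a vertex cover of a hypergraph $H$. We use the gap form of the main theorem of [9]: *for fixed $q\ge3$ and $1/(q-1)<\gamma<1$, given a $q$-uniform hypergraph $H$ and a positive integer $N$, it is NP-hard to distinguish $\tau(H)\le\gamma N$ from $\tau(H)\ge N$.*

Choose such a $\gamma$ with $(\varepsilon+\gamma)R^2+\varepsilon R<1$. By taking disjoint copies of $H$, we may assume that $N$ exceeds any given constant. There is then an integer $W$ with

$$R\big((\varepsilon+\gamma)N+1\big)<W<N/R-\varepsilon N.\tag{A.1}$$

For each edge of $H$, create an item of cost $1$ that, in state $y$, covers the $y$-th vertex of the edge. Add an item $b$ of cost $N$ that covers the same $W$ new points in every state. Set $K=N$.

Suppose an efficient $(\varepsilon,R)$-approximation exists. Simulate it with every item in state $1$, and say that it *commits* if it selects more than $\varepsilon N$ edges. We show that this test decides the gap problem.

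**Case $\tau(H)\ge N$.** While fewer than $N$ vertices are covered, some edge contains no covered vertex. This edge has not been selected, and selecting it gains $1$ in every state. Hence $\mathrm{OPT}\ge N$. A run that does not commit has utility at most $W+\varepsilon N<N/R$, so the algorithm commits.

**Case $\tau(H)\le\gamma N$.** Suppose the algorithm commits, and let $C$ be a minimum vertex cover. Define $h$ by giving state $1$ to $b$ and to the first $\lfloor\varepsilon N\rfloor+1$ edges selected in the simulation. Give every other edge a state that covers a vertex of $C$.

The algorithm is deterministic, so under $h$ it selects the same first $\lfloor\varepsilon N\rfloor+1$ edges. It cannot also select $b$, since its cost would then exceed $(1+\varepsilon)N$. By (A.1), its utility is at most $\varepsilon N+1+\gamma N<W/R$. This contradicts $\mathrm{OPT}\ge W$, so the algorithm does not commit.

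It remains to check the last sentence of the theorem. Let $\sigma'=\varepsilon+1/(q-1)$ and $s'=1/\sqrt{\sigma'}$. The function $u\mapsto(\varepsilon+u^{-2})^{-1/2}$ has derivative $(1+\varepsilon u^2)^{-3/2}\le1$, so $s-s'\le\sqrt q-\sqrt{q-1}<\frac12$. If $R\le s-1$, then $R+\frac12<s'$ and

$$\sigma'R^2+\varepsilon R\le\sigma'(R^2+R)<\sigma'(R+\tfrac12)^2<1.\qquad\square$$

## B Proof of Theorem 2

Let $\beta=(\varepsilon+(1+\eta)/q)N$. By the hypothesis, we can choose $W$ with $R\beta<W<N/R-\varepsilon N$. Take $N$ items of unit cost, an item $b$ of cost $N$, and $K=N$.

For a realization $z$, let $u(D)$ be the number of unit items in $X_D$, and let $m_z(D)$ be the number of these on which $D$ agrees with $z$. Define

$$f_0(D)=u(D)+W\cdot\mathbf 1[b\in X_D],$$

$$f_z(D)=u(D)-m_z(D)+\min\{m_z(D),\beta\}+W\cdot\mathbf 1[b\in X_D].$$

For a fixed realization, $f_0$ is nonnegative and modular, and $f_z$ is a nonnegative modular function plus a truncated cardinality function. Thus both satisfy Section 3.1. They agree whenever $m_z(D)\le\beta$. The optimum is at least $N$ for $f_0$ and at least $W$ for $f_z$.

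Draw $z$ uniformly at random. Consider two runs with the same coins and with true realization $z$, the first on $f_0$ and the second on $f_z$. A run *commits* at the moment it has selected more than $\varepsilon N$ unit items.

If the first run does not commit, its utility is at most $W+\varepsilon N<N/R$. It therefore commits with probability at least $2/3$. If the second run commits, it cannot contain $b$, and its utility is at most $\beta<W/R$. It therefore commits with probability at most $1/3$.

Now consider a query $D$ made by the first run while it has not committed. At most $\varepsilon N$ states of unit items have been revealed. Since $f_0$ does not depend on $z$, the other states are independent and uniform given the coins and the history. Thus $m_z(D)$ is stochastically dominated by $\varepsilon N+\mathrm{Bin}(N,1/q)$, and the Chernoff bound gives

$$\Pr[m_z(D)>\beta]\le e^{-\eta^2N/(3q)}.$$

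Unless this event occurs for one of these queries, the two runs coincide until they commit or end. Their probabilities of committing differ by at least $1/3$, so $Qe^{-\eta^2N/(3q)}\ge1/3$.

Finally, let $R\le s-\frac12$, $\sigma=\varepsilon+1/q$ and $\eta=1/(4q)$. Then

$$\sigma R^2+\varepsilon R\le\sigma\big((R+\tfrac12)^2-\tfrac14\big)\le1-\frac\sigma4,\qquad \frac{\eta R^2}q<\frac1{4q^2\sigma}\le\frac\sigma4.$$

So the hypothesis holds for this $\eta$, which gives the last claim. $\square$

## C Proof of Theorems 3 and 5

Theorem 3 is a special case of Theorem 5(a), so we work under the assumptions of Section 4. Submodularity of $c$ is used only in Lemma C.4.

Call an item *small* if $c(\{x\})\le K/2$. By (1), an item that is not small satisfies

$$r(x\mid D)\le r(x\mid\emptyset)\le M/c(\{x\})\le\lambda.\tag{C.1}$$

### C.1 Bounds on the Optimum

For a partial realization $D$, let $z_D$ be a realization that extends $D$ and gives each $x\notin X_D$ a state minimizing $r(x,y\mid D)$.

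**Lemma C.1.** *Let $\theta\ge0$, and suppose $r(x\mid D)\le\theta$ for all $x\in S\setminus X_D$. Then*

$$f(S,z_D)\le f(D)+\theta\,\big(c(S\cup X_D)-c(D)\big).$$

*Consequently, $\mathrm{OPT}\le f(D)+K\rho(D)$ for every $D$.*

*Proof.* Add the items of $S\setminus X_D$ to $D$ one at a time, with their states from $z_D$. By (1), each gain is at most $\theta$ times the corresponding cost increment. Summing and using monotonicity proves the first claim.

For the second claim, take $\theta=\rho(D)$, and let $S$ be the set selected by an optimal policy under $z_D$. Then $f(S,z_D)\ge\mathrm{OPT}$, and the triangle inequality gives $c(S\cup X_D)-c(D)\le c(S)\le K$. $\square$

If $M=0$, then $\rho(\emptyset)=0$ and hence $\mathrm{OPT}=0$. From now on, assume $M>0$.

**Lemma C.2.** *Run $\pi_1$ with a budget of at least $K$ under any realization, and let $F$ be its final partial realization.*

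*(a) If $x$ is examined when the observations are $D$, then $f(D)\ge r(x\mid D)\,c(D)$.*

*(b) Every small $x\notin X_F$ satisfies $r(x\mid F)\le2f(F)/K$.*

*(c) $\mathrm{OPT}\le2f(F)+M$.*

*Proof.* (a) Suppose $x'$ was selected earlier, when the observations were $D'\subseteq D$. The item $x$ was still unexamined then, so $r(x'\mid D')\ge r(x\mid D')\ge r(x\mid D)$. Hence $x'$ gained at least $r(x\mid D)\,\Delta c(x'\mid D')$. Summing over the earlier items proves the claim.

(b) The item $x$ was rejected at some $D\subseteq F$. Then $c(D)+c(\{x\})>K$, so $c(D)>K/2$. By (1) and part (a), $r(x\mid F)\le r(x\mid D)\le2f(D)/K\le2f(F)/K$.

(c) If no item is rejected, then $\rho(F)=0$ and Lemma C.1 applies. Otherwise, let $x$ be the first rejected item, examined at $D$. Then $r(x\mid D)=\rho(D)$ and $c(D)+\Delta c(x\mid D)>K$. Part (a), inequality (1) and the bound $\Delta c(x\mid D)\le c(\{x\})$ give

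$$K\rho(D)\le r(x\mid D)\,c(D)+r(x\mid\emptyset)\,c(\{x\})\le f(D)+M.$$

By Lemma C.1, $\mathrm{OPT}\le2f(D)+M\le2f(F)+M$. $\square$

### C.2 Analysis of Search

**Lemma C.3.** *Search$(B)$ is efficient and makes $O(n^2q^2)$ value queries. Every returned $D$ satisfies $\rho(D)\le\lambda$.*

*Proof.* All surpluses of an active $D$ are positive, because $t>1$. System (3) is therefore solved by

$$p(D,y)=\mu(D)\,\frac{1/a(x,y\mid D)}{\sum_{y'}1/a(x,y'\mid D)},$$

for which $p(D,y)\,a(x,y\mid D)$ does not depend on $y$. The feasible set is bounded, so it has an extreme point.

With $k$ active partial realizations, the system has $k+q-1$ equations. An extreme point thus has at most $k+q-1$ nonzero coordinates. The support of $\mu$ grows by at most $q-1$ per item and never exceeds $1+n(q-1)$, which gives the query bound.

An extreme point can be found in polynomial time. The coefficients of (3) are $0$, $1$ and signed surpluses, and the masses $\mu(D)$ appear only on the right-hand side. By Cramer's rule, each round multiplies a common denominator of the masses by an integer of polynomial bit length. So all numbers keep polynomial bit length.

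Finally, let $D$ be returned and $x\notin X_D$. When $x$ was processed, the ancestor $D'\subseteq D$ of $D$ was not active. Hence $r(x\mid D)\le r(x\mid D')\le\lambda$. $\square$

The next lemma compares the output of Search with a partial realization $F$ that Search does not know.

**Lemma C.4.** *Let $c$ be submodular, and put $\kappa=qt/(t-1)$. Suppose $F\supseteq B$ satisfies $r(x\mid F)\le\lambda/t$ for every small $x\notin X_F$. Then Search$(B)$ returns some $D$ with*

$$f(D)-f(B)\le\kappa\,\big(f(F)-f(B)\big).$$

*Proof.* Write $\theta=\lambda/t$ and $z=z_F$. View Search as a random process in which an active $D$ moves to $D+(x,y)$ with probability $p(D,y)/\mu(D)$. After each round, the process has distribution $\mu$.

For one outcome, let $(x_1,y_1),\dots,(x_m,y_m)$ be the added pairs, and let $B=E_0\subset\dots\subset E_m$ be the successive partial realizations. Put

$$a_i=a(x_i,y_i\mid E_{i-1}),\qquad I=\{i:y_i=z(x_i)\}.$$

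In the round of an item $x$, let $w_x$ be the common value of the sums in (3), or $0$ if nothing is active. This round contributes $qw_x$ to the expectation of $\sum_i a_i$ and $w_x$ to the expectation of $\sum_{i\in I}a_i$. Hence

$$\mathbb E\sum_{i=1}^m a_i=q\;\mathbb E\sum_{i\in I}a_i.\tag{C.2}$$

**Lower bound on the total surplus.** Since $r(x_i,y_i\mid E_{i-1})>\lambda=t\theta$, we have $a_i\ge(1-1/t)(f(E_i)-f(E_{i-1}))$. Thus

$$\sum_{i=1}^m a_i\ge(1-1/t)\big(f(E_m)-f(B)\big).\tag{C.3}$$

**Upper bound on the surplus that agrees with $z$.** Let $A_i=B\cup\{(x_j,y_j):j\in I,\ j\le i\}$ and $A=A_m$. Both factors of

$$a_i=\big(r(x_i,y_i\mid E_{i-1})-\theta\big)\,\Delta c(x_i\mid E_{i-1})$$

are positive. Neither decreases when $E_{i-1}$ is replaced by its subset $A_{i-1}$: the first by (1), and the second by submodularity of $c$. After this replacement, the sum over $I$ telescopes:

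$$\sum_{i\in I}a_i\le f(A)-f(B)-\theta\,\big(c(A)-c(B)\big).$$

The partial realization $A$ agrees with $z$. Each item of $X_A\setminus X_F$ is one of the $x_i$, and so it is small by (C.1). Lemma C.1 therefore gives

$$f(A)\le f(F)+\theta\,\big(c(X_A\cup X_F)-c(F)\big).$$

Since $c$ is submodular and monotone, and $X_B\subseteq X_A\cap X_F$,

$$c(X_A\cup X_F)-c(F)\le c(A)-c(X_A\cap X_F)\le c(A)-c(B).$$

When we combine the last three displays, the cost terms cancel:

$$\sum_{i\in I}a_i\le f(F)-f(B).\tag{C.4}$$

By (C.2)–(C.4), $\mathbb E[f(E_m)]-f(B)\le\kappa\,(f(F)-f(B))$. Some point in the support of the final distribution has utility at most this expectation. $\square$

### C.3 Proof of Theorem 5(a)

The running time and the query bound follow from Lemma C.3, since Search is called at most $q$ times.

Fix the true realization. If Step 1 never pauses, every item is selected at total cost at most $\varepsilon K$, and the utility is at least $\mathrm{OPT}$. Otherwise $c(D_0)\le\varepsilon K$. By the triangle inequality, any one item can be added to a set of cost at most $\varepsilon K$ within the budget $(1+\varepsilon)K$. This has two consequences. First, $\hat\pi$ respects its budget. Second, no item is rejected before the pause, so $r(x\mid D_0)=\rho(D_0)$.

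**The policy stops in Step 2.** Its utility is at least $\max\{f(D_0),M\}$. By Lemma C.1, $\mathrm{OPT}\le f(D_0)+tM$. The factor is at most $t+1$.

**The policy stops in Step 3.** Its utility is at least $M$. By Lemmas C.1 and C.3, $\mathrm{OPT}\le tM+K\lambda=(t+2)M$.

**The policy reaches Step 4.** Let $y$ be the true state of $x$, let $B=D_0+(x,y)$, and let $F\supseteq B$ be the final observations. We claim that $f(F)\ge M/t$. Given this claim, Lemma C.2(c) yields $\mathrm{OPT}\le(t+2)f(F)$, as required.

We have $c(B)>\varepsilon K$, and $K\rho(D_0)>tM$ because the policy passed Step 2. By Lemma C.2(a),

$$f(B)\ge\rho(D_0)\big(c(D_0)+\Delta c(x\mid D_0)\big)=\rho(D_0)\,c(B)\ge\varepsilon tM.\tag{C.5}$$

Suppose that $f(F)<M/t$. By Lemma C.2(b), every small item outside $X_F$ has density at most $2f(F)/K<\lambda/t$ at $F$. By Lemma C.4, Search$(B)$ returned some $D$ with

$$f(D)\le\kappa f(F)-(\kappa-1)f(B)\le\Big(\varepsilon t+\frac{q(1-\varepsilon t^2)}{t-1}\Big)M,$$

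where the second inequality uses $\kappa>1$ and (C.5).

The coefficient of $M$ is at most $t$ exactly when $\varepsilon t^2+(1-\varepsilon)t(t-1)/q\ge1$. This inequality follows from (2) and $t-1\le s\le q$:

$$\varepsilon t^2+\frac{(1-\varepsilon)t(t-1)}q=\frac{t(t-1)}{s^2}+\varepsilon t\Big(1-\frac{t-1}q\Big)\ge1.$$

Thus $f(D)\le tM$, and the policy would have stopped in Step 3. This contradiction proves the claim. $\square$

### C.4 Proof of Theorem 5(b)

The arguments above for feasibility, for Steps 1 and 2, and for (C.5) use neither (2) nor submodularity of $c$. If the policy resumes $\pi_1$, then (C.5) with $t=1/\sqrt\varepsilon$ gives $f(F)\ge\varepsilon tM=M/t$. Lemma C.2(c) again gives the factor $t+2$. The test in Step 2 can be carried out exactly by squaring both sides. $\square$

## D Proof of Proposition 4

Call an item *eligible* if its cost is at most $K$. The optimal policy uses only eligible items, so Lemma C.1 holds with $\rho$ taken over these items.

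Fix a realization. If $\pi_1$ selects every eligible item, or if its utility ever reaches $\mathrm{OPT}$, we are done. Otherwise, consider the run up to the first rejection of an eligible item. By then it has spent more than $\varepsilon K$.

Before this rejection, an item $x$ selected at $D$ has density at least that of every unselected eligible item. By Lemma C.1, $r(x\mid D)\ge(\mathrm{OPT}-f(D))/K$. Hence, for the observed state $y$,

$$\mathrm{OPT}-f(D+(x,y))\le\Big(1-\frac{c(\{x\})}K\Big)\big(\mathrm{OPT}-f(D)\big)\le e^{-c(\{x\})/K}\big(\mathrm{OPT}-f(D)\big).$$

Multiplying over these steps shows that the remaining gap is at most $e^{-\varepsilon}\mathrm{OPT}$. $\square$

## E Proof of Proposition 6

Simulate $\pi_1$ with budget $K$, answering each selection with a label that leaves the largest prior mass. Let $v$ be the resulting utility. Run $\pi_1$ if $v\ge M$, and select $x_{\max}$ otherwise. By Lemma C.2(c), $\mathrm{OPT}\le2v+M$. If $v<M$, the utility is at least $M\ge\mathrm{OPT}/3$.

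Now let $v\ge M$. If $f_{\rm worst}(\pi_1)\ge1/2$, we are done because $\mathrm{OPT}\le1$. Otherwise, a worst leaf of the policy tree of $\pi_1$ has prior mass above $1/2$. Every node on the path to this leaf has mass above $1/2$, and each of its siblings has mass below $1/2$. The simulation therefore follows this path, and $f_{\rm worst}(\pi_1)=v\ge\mathrm{OPT}/3$. $\square$
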